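\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\h}{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A Short Proof of the Fenchel-Rockafellar Theorem\\ under Quasi-Regularity}\\[1ex]
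Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We give a short proof of the Fenchel-Rockafellar theorem of Cuong, Mordukhovich, Nam, and Sandine in locally convex topological vector (LCTV) spaces. Generalized relative interiors enter the proof only through their definitions, and the only theorem applied is the strict separation of a point from a closed convex cone, which is used once. The argument needs just one of the three original quasi-regularity assumptions and also produces a solution of the dual problem.\\[1ex]
{\bf Key words.} Fenchel duality, quasi-relative interior, intrinsic relative interior, quasi-regularity, strict separation.}

\section{Introduction}

Fenchel duality computes the optimal value of a convex minimization problem by means of a maximization problem in the dual space. For a proper convex function $f$ and a proper concave function $g$ on a space $X$, it takes the form
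\begin{equation}\label{dual}
\inf\big\{f(x)-g(x)\;\big|\;x\in X\big\}=\sup\big\{g_*(x^*)-f^*(x^*)\;\big|\;x^*\in X^*\big\}.
\end{equation}
When $X=\R^n$, this equality holds as soon as the relative interiors of the two domains meet \cite[Theorem~31.1]{r}. Relative interiors are often empty in infinite dimensions, which led Borwein and Lewis \cite{bl} to the \emph{quasi-relative interior}. Cuong, Mordukhovich, Nam, and Sandine \cite[Theorem~4.6]{cmns} proved \eqref{dual} in every LCTV space under the following assumptions: the infimum is attained, the quasi-relative interiors of the domains meet, and the three sets
\begin{equation}\label{three}
\dom(f)-\dom(g),\qquad \epi(f),\qquad \epi(f)-\hypo(g)
\end{equation}
are \emph{quasi-regular}. Their proof rests on formulas for quasi-relative interiors of graphs, epigraphs, and linear images, and on a proper separation theorem for two sets, which is applied twice.

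The closest earlier results are due to Bo\c{t}, Csetnek, and Wanka \cite{bcw} and to Bo\c{t} and Csetnek \cite[Theorem~10]{bc}. They work with the last set in \eqref{three}, shifted by the optimal value, and obtain duality from a hyperplane supporting it at the origin. Their conditions force $\dom(f)-\dom(g)$ to generate a dense cone in $X$, which is not required in \cite{cmns}. Z\u{a}linescu \cite{zuse} refined results of this type by relating subdifferentiability to quasi-relative interiors of closures of epigraph-type sets. A second line of work expresses strong duality by requiring that a closed cone miss the downward vertical direction; see Assumption~S of Daniele, Giuffr\`e, Idone, and Maugeri \cite{dgim} and the conditions of Flores-Baz\'an and Mastroeni \cite{fm}.

Our aim is to prove the theorem of \cite{cmns} directly from the definitions. We take the shifted set from \cite{bcw,bc} and the idea of separating the downward vector from \cite{dgim,fm}, and we claim no new duality criterion. The simplification lies in how the assumptions are used. If the closed cone generated by the shifted set contained the downward vector, a two-sided inclusion would show it to be a subspace, and quasi-regularity forbids this. Separating that vector from the cone then gives the dual solution at once.

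Section~2 collects the definitions and the separation theorem. Section~3 contains the proof, its comparison with earlier arguments, a consequence, and an example on the role of the assumptions. All spaces are real and Hausdorff.

\section{Generalized Relative Interiors and Fenchel Conjugates}

This section fixes the notation, which follows \cite{cmns}. Let $X$ be an LCTV space with topological dual $X^*$. For a nonempty convex set $\Omega\subset X$, the set $\cone(\Omega):=\{tw\mid t\ge0,\ w\in\Omega\}$ and its closure $\overline{\cone}(\Omega)$ are convex cones. In particular, both are closed under addition.

\begin{Definition}\label{def}
The {\sc intrinsic relative interior} and the {\sc quasi-relative interior} of a convex set $\Omega\subset X$ are, respectively,
\begin{align*}
\iri(\Omega)&:=\big\{w\in\Omega\;\big|\;\cone(\Omega-w)\ \mbox{\rm is a linear subspace}\big\},\\
\qri(\Omega)&:=\big\{w\in\Omega\;\big|\;\overline{\cone}(\Omega-w)\ \mbox{\rm is a linear subspace}\big\}.
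\end{align*}
Following {\rm\cite{cmn}}, we call $\Omega$ {\sc quasi-regular} if these two sets coincide.
\end{Definition}

Let $f\colon X\to(-\infty,\infty]$ be convex and $g\colon X\to[-\infty,\infty)$ be concave. Their domains $\dom(f)$ and $\dom(g)$ are the sets where they are finite, and a function is \emph{proper} if its domain is nonempty. The sets $\epi(f):=\{(x,\lambda)\mid\lambda\ge f(x)\}$ and $\hypo(g):=\{(y,\mu)\mid\mu\le g(y)\}$ are convex in $X\times\R$, and so is their difference
\begin{equation}\label{diff}
\epi(f)-\hypo(g)=\big\{(x-y,r)\;\big|\;x\in\dom(f),\ y\in\dom(g),\ r\ge f(x)-g(y)\big\}.
\end{equation}
For proper $f$ and $g$, the \emph{Fenchel conjugates} at $x^*\in X^*$ are
\[
f^*(x^*):=\sup_{x\in\dom(f)}\big\{\la x^*,x\ra-f(x)\big\},\qquad
g_*(x^*):=\inf_{y\in\dom(g)}\big\{\la x^*,y\ra-g(y)\big\}.
\]
Testing both at the same point gives the weak duality inequality
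\begin{equation}\label{weak}
g_*(x^*)-f^*(x^*)\le f(x)-g(x)\quad\mbox{for all }x\in X,\ x^*\in X^*.
\end{equation}

The main proof quotes only the following textbook fact. It is the strict separation theorem \cite[Theorem~3.4(b)]{rudin} in the case of a cone, on which a linear functional that is bounded above has supremum zero.

\begin{Proposition}\label{sep}
If $K$ is a nonempty closed convex cone in an LCTV space and $w\notin K$, then there is a continuous linear functional $\varphi$ with $\varphi\le0$ on $K$ and $\varphi(w)=1$.
\end{Proposition}

\section{Fenchel-Rockafellar Theorem via Strict Separation}

We now prove the main result. It contains \cite[Theorem~4.6]{cmns}, since it asks nothing of the first two sets in \eqref{three} and adds dual attainment to the conclusion.

\begin{Theorem}\label{main}
Let $X$ be an LCTV space, let $f\colon X\to(-\infty,\infty]$ be proper and convex, and let $g\colon X\to[-\infty,\infty)$ be proper and concave. Suppose that $\alpha:=\inf\{f(x)-g(x)\mid x\in X\}$ is attained and that
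\begin{enumerate}
\item $\qri(\dom(f))\cap\qri(\dom(g))\ne\emptyset$;
\item the set $\Omega:=\epi(f)-\hypo(g)$ is quasi-regular.
\end{enumerate}
Then \eqref{dual} holds, and the supremum there is attained.
\end{Theorem}
{\bf Proof.} Fix a point $u$ of the intersection in (a). The value $\alpha$ is finite because it is attained and is at most $f(u)-g(u)$. In $X\times\R$, put
\[
e:=(0,1),\qquad C:=\cone(\Omega-\alpha e),\qquad K:=\overline{C}.
\]
By \eqref{diff} and attainment, $re\in\Omega$ if and only if $r\ge\alpha$. Hence $\alpha e\in\Omega$, $e\in C$, and $-e\notin C$. So $C$ is not a subspace, and by (b) neither is $K$.

We claim that $-e\notin K$. By (a), the set
\[
L:=\overline{\cone}\big(\dom(f)-u\big)+\overline{\cone}\big(u-\dom(g)\big)
\]
is a subspace of $X$. It contains $\dom(f)-\dom(g)$, so $C\subset L\times\R$. If $-e\in K$, then $K+\R e\subset K$, and \eqref{diff} gives $(\dom(f)-\dom(g))\times\R\subset K$. The closed convex cone $K$ thus contains both $(\dom(f)-u)\times\R$ and $(u-\dom(g))\times\R$, whence
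\begin{equation}\label{sandwich}
C\subset L\times\R\subset K=\overline{C}.
\end{equation}
This makes $K=\overline{L\times\R}$ a subspace, a contradiction.

Proposition~\ref{sep} now gives a continuous linear functional $\varphi$ with $\varphi\le0$ on $K$ and $\varphi(-e)=1$. Thus $\varphi(z,r)=\la\bar x^*,z\ra-r$ for some $\bar x^*\in X^*$. Evaluating $\varphi$ at $(x-y,\,f(x)-g(y)-\alpha)\in K$ yields
\[
\la\bar x^*,x\ra-f(x)+\alpha\le\la\bar x^*,y\ra-g(y)\quad\mbox{for all }x\in\dom(f),\ y\in\dom(g).
\]
Therefore $f^*(\bar x^*)+\alpha\le g_*(\bar x^*)$, with both conjugate values finite. Together with \eqref{weak}, this proves the theorem. $\h$

\begin{Remark}{\rm
The shortest other proof known to us is obtained by adapting that of \cite[Theorem~10]{bc}. After observing that $\alpha e\notin\qri(\Omega)$, it requires:
\begin{enumerate}
\item the dual description of quasi-relative interiors, to get a supporting functional $(x^*,\beta)$ at $\alpha e$;
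\item an argument for the sign of $\beta$;
\item a further argument to exclude $\beta=0$;
\item a replacement for the density assumption of \cite{bc}, either by proper separation or by restriction to a closed subspace followed by a Hahn-Banach extension.
\end{enumerate}
In the proof above, \eqref{sandwich} takes the place of all four steps. The separated point is known in advance to be $-e$, so the functional comes with $\beta=-1$. The subspace $L$ is the one that appears in the proof of the sum rule for quasi-relative interiors \cite[Proposition~1]{zthree}, but that rule is not used.}
\end{Remark}

The theorem is complete at this point, and we turn to two complements. The first concerns the \emph{relative interior} $\ri(\Omega)$, that is, the interior of $\Omega$ in its closed affine hull $\overline{\aff}(\Omega)$. It removes primal attainment from \cite[Corollary~4.8]{cmns}. For $X=\R^n$, where nonempty convex sets have nonempty relative interiors, it gives the classical theorem recalled in Section~1.

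\begin{Corollary}
Let $f$ be proper and convex and $g$ be proper and concave on an LCTV space $X$. If condition {\rm(a)} of Theorem~{\rm\ref{main}} holds and $\Omega:=\epi(f)-\hypo(g)$ has nonempty relative interior, then \eqref{dual} holds with the supremum attained, whether or not the infimum is attained.
\end{Corollary}
{\bf Proof.} Keep the notation of the previous proof. By (a) and \eqref{weak}, we may assume that $\alpha$ is finite. Then $re\in\Omega$ for $r>\alpha$ and $re\notin\Omega$ for $r<\alpha$, so again $e\in C$ and $-e\notin C$. The last two paragraphs of that proof apply unchanged once we show that $K$ is not a subspace.

Suppose that it is. The set $\overline{\aff}(\Omega)$ contains $\R e$, so it is a closed subspace containing $K$. Since $\ri(\Omega)\ne\emptyset$, there is therefore an open set $W$ with $\emptyset\ne W\cap K\subset\Omega-\alpha e\subset C$. The open set $-e-W$ meets the subspace $K=\overline{C}$, and hence contains some $c\in C$. Then $-e-c\in W\cap K\subset C$, which gives the contradiction $-e\in C+C\subset C$. $\h$\\

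The second complement shows that neither (b) nor primal attainment can be deleted from Theorem~\ref{main}, even if the first two sets in \eqref{three} are quasi-regular. It uses the standard device of a discontinuous linear functional.

\begin{Example}{\rm
Let $X$ be an infinite-dimensional normed space, let $g$ be a discontinuous linear functional on $X$, and pick $v\ne0$ with $g(v)=0$. Given a convex function $\psi\colon\R\to\R$ with $\inf\psi=0$, define $f(tv):=\psi(t)$ for $t\in\R$ and $f:=\infty$ outside $\R v$.

The domains are the subspaces $\R v$ and $X$, so (a) holds and $\dom(f)-\dom(g)=X$ is quasi-regular. The set $\epi(f)$ is finite-dimensional and hence quasi-regular by \cite[Theorem~6.3]{r}. The infimum in \eqref{dual} is $0$. The supremum is $-\infty$, because $x^*-g$ is a nonzero linear functional for every $x^*\in X^*$, so that $g_*\equiv-\infty$.

For $\psi\equiv0$ the infimum is attained, so only (b) fails. For $\psi(t)=\exp(t)$, formula \eqref{diff} gives $\Omega=\{(z,r)\mid r>g(z)\}$. Then $\cone(\Omega-w)=X\times\R$ for every $w\in\Omega$, so (b) holds and only attainment fails.}
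\end{Example}

\end{document}
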